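\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Vopt}{V_{\mathrm{opt}}}
\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Unimodular Log-Determinant Programs: A Randomized Polynomial-Time Method With Guarantee $1/2-\varepsilon$, and Matching NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of $\log\det(I+H(s)H(s)^*)$ over vectors $s$ with entries of unit modulus, where the matrix $H(s)$ depends linearly on $s$. This problem is the mutual-information counterpart of the unimodular quadratic program (UQP), which is its single-column case. It covers radar code design for several Gaussian targets. It also covers rate maximization for a multi-antenna link through a reflecting surface, with continuous phases and a fixed input covariance. We present a randomized polynomial-time method whose expected objective value is at least $(1/2-\varepsilon)$ times the optimum, for all dimensions and all signal-to-noise ratios. To our knowledge, no constant guarantee was previously known. The method greedily rescales the rows and columns of $H$, solves the semidefinite relaxation of the rescaled UQP, and rounds its solution by a random twist of the phases. We also prove that, when the size of $H$ is part of the input, a guarantee of $1/2+\varepsilon$ is NP-hard. This holds even if every variable multiplies a matrix of rank at most one, as it does for a reflecting surface. Thus $1/2$ is the exact approximation threshold unless $\mathrm{NP}=\mathrm{RP}$.
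\end{abstract}

\section{INTRODUCTION}

Vectors with entries of unit modulus are the design variables in radar coding, analog beamforming, and the configuration of reflecting surfaces. When one scalar is to be detected or transmitted, the figure of merit is the signal-to-noise ratio (SNR), and the design problem is a unimodular quadratic program (UQP) \cite{SS,RCM}. With several targets or several data streams, the standard figure of merit is the mutual information, which is the logarithm of a determinant \cite{Bell,ZZ}. We ask what performance guarantee a polynomial-time method can offer for this objective.

Let $\Omega=\{x\in\mathbb C:|x|=1\}$ and $\jj=\sqrt{-1}$. For a matrix $M$, we write $M^*$ for the conjugate transpose and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values. The operator, Frobenius, and trace norms are $\|M\|$, $\|M\|_F$, and $\|M\|_1$. Logarithms are natural. Given $H_1,\dots,H_N\in\mathbb C^{n\times n}$, put
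\[
H(x)=\sum_{i=1}^N x_iH_i,\qquad F(M)=\log\det(I+MM^*).
\]
The \emph{unimodular log-determinant program} (ULP) is
\begin{equation}\label{ULP}
\underset{s\in\Omega^N}{\text{maximize}}\quad F(H(s)),
\end{equation}
and $\Vopt$ denotes its optimal value. Rectangular matrices are covered by padding with zeros. A constant term $H_0$ is covered by giving it a variable of its own, since a common phase does not affect $F$. For $R\succeq0$, the single column $H(s)=R^{1/2}s$ gives the objective $\log(1+s^*Rs)$, so (\ref{ULP}) contains UQP.

Guarantees for UQP are well understood. For $R\succeq0$, semidefinite relaxation (SDR) with Gaussian rounding achieves the ratio $\pi/4$ \cite{ZH,SZY}, and any larger constant is NP-hard \cite{BRS}. Ragi, Chong, and Mittelmann \cite{RCM} sought guarantees for simpler methods, based on phase matching and on greedy choices. They obtained $1-1/e$ under a trace condition, and applied it to a radar with one target. Their question is our starting point, and their radar model becomes (\ref{ULP}) as soon as a second target is present. Much less is known about (\ref{ULP}). Existing methods seek a local optimum by alternating maximization \cite{ZZ}, or replace the objective by the quadratic $\|H(s)\|_F^2$ and treat the resulting UQP \cite{Ning,Lai}. Guarantees are available for single-antenna links \cite{Shen}. We know of no earlier constant guarantee for (\ref{ULP}).

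We prove that the ratio $1/2-\varepsilon$ is achievable in expectation, in polynomial time, on every instance (Theorem~\ref{thm:main}). We also prove that $1/2+\varepsilon$ is NP-hard when $n$ is part of the input (Theorem~\ref{thm:hard}). In particular, a guarantee of $1-1/e$ is impossible for (\ref{ULP}) unless $\mathrm{NP}=\mathrm{RP}$. The positive result rests on an inequality of Grothendieck type: a suitably rescaled SDR determines $\Vopt$ within a factor of two, although $F$ is neither convex nor homogeneous.

Several ingredients come from earlier work. The rounding map is Haagerup's \cite{Haa}, in the algorithmic form given by Naor, Regev, and Vidick \cite{NRV}, who used it for bilinear objectives. Our upper bound is a form of Gurvits's operator capacity \cite{Gur}, and we minimize it by a descent of the kind used for operator scaling \cite{BFG}. Fourth moments give sharp noncommutative Khintchine inequalities for the trace norm \cite{HM}, and extrapolation gives such inequalities for nonconvex quasi-norms \cite{PR}. Lemma~\ref{lem:gauss} belongs to this line of work. Interpolation of products of singular values is used in \cite{HKT}. An algebraic precursor of our factor two is the comparison between commutative and noncommutative rank \cite{FR}. The hardness proof builds on the reduction and the Clifford-algebra test of Bri\"et, Regev, and Saket \cite{BRS}.

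Section~\ref{sec:relax} introduces the relaxation, and Section~\ref{sec:greedy} shows how to solve it. Section~\ref{sec:round} describes the rounding and proves the performance guarantee. Section~\ref{sec:hard} proves the matching hardness result. Section~\ref{sec:app} gives application examples, Section~\ref{sec:comp} shows where three natural approaches fail, and Section~\ref{sec:conc} concludes.

\section{SCALED SEMIDEFINITE RELAXATION}\label{sec:relax}

For $a>0$, define
\[
\mu(a)=1-a^{-2},\qquad \psi(a)=\log a-\tfrac12\mu(a),
\]
and let $\Psi(A)=\tr\psi(A)$ for $A\succ0$. We will use the bounds
\begin{equation}\label{eq:psi}
\psi(a)\ge0,\qquad |\log a|\le\psi(a)+\tfrac12,\qquad a^{-2}\le4\psi(a)+2 .
\end{equation}
The first holds because $\psi$ is minimized at $a=1$. The second is clear for $a\ge1$. For $a=e^{-t}<1$ it follows from $\psi(a)\ge t^2\ge t-\frac14$. The third follows from the second, since $a^{-2}=2\psi(a)+1-2\log a$.

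\begin{lemma}\label{lem:upper}
For all $A,B\succ0$ and $M\in\mathbb C^{n\times n}$,
\[
F(M)\le\|A^{-1/2}MB^{-1/2}\|_F^2+\Psi(A)+\Psi(B).
\]
\end{lemma}

\begin{IEEEproof}
Put $K=A^{-1/2}MB^{-1/2}$ and
\[
T=\begin{bmatrix}A^{-1}&K\\-K^*&B^{-1}\end{bmatrix}
=(A\oplus B)^{-1/2}\begin{bmatrix}I&M\\-M^*&I\end{bmatrix}(A\oplus B)^{-1/2}.
\]
Then $\det T=e^{F(M)}/(\det A\det B)$. Applying $\log x\le x-1$ to the squared singular values of $T$ gives
\[
2\log\det T\le 2\|K\|_F^2+\tr A^{-2}+\tr B^{-2}-2n,
\]
which is the claim.
\end{IEEEproof}

Fix $A,B\succ0$ and write $K(x)=A^{-1/2}H(x)B^{-1/2}$. Maximizing $\|K(s)\|_F^2$ over $\Omega^N$ is a positive semidefinite UQP, whose SDR has the feasible set
\[
\mc E=\{X\in\mathbb C^{N\times N}:X\succeq0,\ X_{ii}=1\text{ for all }i\}.
\]
For $X\in\mc E$, let $g$ be a circularly symmetric complex Gaussian vector with $\E gg^*=X$. Define
\[
P=\E K(g)K(g)^*,\quad Q=\E K(g)^*K(g),\quad S=\tr P,\quad W=S+\Psi(A)+\Psi(B).
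\]
For fixed $A$ and $B$, these are explicit affine functions of $X$. Let $\ol S(A,B)$ and $\ol W(A,B)$ be the maxima of $S$ and $W$ over $X\in\mc E$. Since $ss^*\in\mc E$ for $s\in\Omega^N$, Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:upper}
\Vopt\le\ol W(A,B)\qquad\text{for all }A,B\succ0 .
\end{equation}
We call the minimization of $\ol W$ the \emph{scaled semidefinite relaxation}. The quality of a triple $(A,B,X)$ is measured by its \emph{gap} and its \emph{residual},
\[
\Delta=\ol W-W=\ol S-S,\qquad \rho=\|P-\mu(A)\|_1+\|Q-\mu(B)\|_1 .
\]

\section{GREEDY SCALING STRATEGY}\label{sec:greedy}

We now find a triple whose gap and residual are at most a given $\eta\in(0,1)$. Let
\[
b=\sum_{i=1}^N\|H_i\|_F,\qquad \Lambda=1+n+2n\log(1+b),\qquad \delta=\frac{\eta}{16\Lambda}.
\]
At the current pair $(A,B)$, consider
\[
\ell(X;Y,Z)=W-\delta\tr[Y(P-\mu(A))]-\delta\tr[Z(Q-\mu(B))],
\]
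where $X\in\mc E$ and $Y,Z$ are Hermitian with $\|Y\|,\|Z\|\le1$. This function is affine in $X$ and affine in $(Y,Z)$. By the minimax theorem it has a saddle point, with value
\begin{equation}\label{eq:saddle}
v=\min_{Y,Z}\max_X\ell=\max_X\,(W-\delta\rho).
\end{equation}
Both problems in (\ref{eq:saddle}) can be written as semidefinite programs. Algorithm~\ref{alg:scale} repeatedly makes the rescaling that is best to first order.

\begin{algorithm}[H]
\caption{Greedy Scaling}\label{alg:scale}
\begin{algorithmic}[1]
\State $A\gets(1+b)I$, \ $B\gets(1+b)I$
\Loop
\State compute a saddle point $(X;Y,Z)$ of $\ell$ and its value $v$
\If{$v\ge\ol W(A,B)-\delta\eta$} \Return $(A,B,X)$
\EndIf
\State $A\gets A^{1/2}e^{\delta Y}A^{1/2}$, \ $B\gets B^{1/2}e^{\delta Z}B^{1/2}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:scale}
Algorithm~\ref{alg:scale} stops after at most $32\Lambda^2/\eta^2$ updates. Its output satisfies $\Delta\le\eta$ and $\rho\le\eta$.
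\end{proposition}

\begin{IEEEproof}
At termination, (\ref{eq:saddle}) gives $\Delta+\delta\rho\le\delta\eta$, which proves the second claim.

Consider an update from $(A,B)$ to $(A',B')$, and let $X\in\mc E$ be arbitrary. We use $e^{-t}\le1-t+t^2$ for $|t|\le1$. Expanding $K=K(g)$ in eigenbases of $Y$ and $Z$, we obtain
\[
S(A',B',X)=\E\tr(e^{-\delta Y}Ke^{-\delta Z}K^*)\le S-\delta\tr(YP)-\delta\tr(ZQ)+4\delta^2S .
\]
Next, $\log\det A'=\log\det A+\delta\tr Y$. By the Cauchy--Schwarz inequality,
\[
\tr(A')^{-2}=\tr\big[(A^{-1}e^{-\delta Y})^2\big]\le\tr(A^{-2}e^{-2\delta Y}).
\]
Hence $\Psi(A')\le\Psi(A)+\delta\tr[Y\mu(A)]+2\delta^2\tr A^{-2}$, and likewise for $B$. Adding these bounds and using (\ref{eq:psi}) gives
\[
W(A',B',X)\le\ell(X;Y,Z)+8\delta^2(W+n).
\]
Therefore $\ol W(A',B')\le v+8\delta^2(\ol W(A,B)+n)$.

Initially $\ol S\le b^2/(1+b)^2\le1$, so $\ol W+n\le\Lambda$. While this inequality holds, an update lowers $\ol W$ by at least $\delta\eta-8\delta^2\Lambda=\delta\eta/2$, so it holds throughout. Since $\ol W\ge0$, there are at most $2\Lambda/(\delta\eta)=32\Lambda^2/\eta^2$ updates.
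\end{IEEEproof}

\begin{remark}\label{rem:bits}
For rational input, $\Lambda$ is polynomial in the input length. By (\ref{eq:psi}), the eigenvalues of all iterates lie in $[e^{-\Lambda},e^{\Lambda}]$. On this range, $\ol W$, $\Delta$, and $\rho$ have Lipschitz constants with polynomially many bits. It therefore suffices to solve the semidefinite programs \cite{GLS}, evaluate the matrix functions, and store the iterates to polynomially many bits, keeping all errors far below $\delta\eta$. We suppress these errors, and those of sampling continuous random variables, in what follows.
\end{remark}

\section{TWISTED PHASE MATCHING}\label{sec:round}

The usual rounding of SDR matches the phases of a Gaussian vector. Following \cite{Haa,NRV}, we also rotate each phase by an amount that depends on the modulus of the entry. Throughout, $\tau$ is a real random variable with density $\frac12\operatorname{sech}(\pi t/2)$.

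\begin{algorithm}[H]
\caption{Twisted Phase Matching}\label{alg:round}
\begin{algorithmic}[1]
\State draw the Gaussian vector $g$ with covariance $X$, and draw $\tau$ independently
\State \Return $s$, where $s_i=\exp\big(\jj\arg g_i+\jj\tau\log(|g_i|/\sqrt2)\big)$
\end{algorithmic}
\end{algorithm}

The analysis passes through a function that interpolates between $F$ and the squared Frobenius norm. Define $J$ on $[0,\infty)$ by
\[
J(a-a^{-1})=2\log a+\mu(a)\qquad(a\ge1),
\]
and put $J[M]=\sum_lJ(\sigma_l(M)^2)$. Then $J(0)=0$, and differentiation gives
\begin{equation}\label{eq:Jprime}
uJ'(u)=2\mu(a)\qquad\text{at }u=a-a^{-1}.
\end{equation}
Thus $t\mapsto J(e^t)$ is increasing and convex. Moreover,
\begin{equation}\label{eq:Jsplit}
J(\sqrt{xy})\le\log(1+x)+y\qquad(x,y\ge0).
\end{equation}
To see this for $xy>0$, choose $a$ with $a-a^{-1}=\sqrt{xy}$, so that $(a^2-1)\mu(a)=xy$. Convexity in $\log x$ and in $\log y$ gives
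\[
\log(1+x)\ge2\log a+\mu(a)\log\frac{x}{a^2-1},\qquad y\ge\mu(a)+\mu(a)\log\frac{y}{\mu(a)} .
\]
Their sum is (\ref{eq:Jsplit}).

For $x\in\mathbb C^N$ with nonzero entries and $w\in\mathbb C$, let $x^{[w]}$ have entries $(x_i/|x_i|)\,|x_i|^w$. The output of Algorithm~\ref{alg:round} is $(g/\sqrt2)^{[\jj\tau]}$.

\begin{lemma}\label{lem:strip}
For all $A,B\succ0$ and every $x$ with nonzero entries,
\[
J[A^{-1/4}H(x)B^{-1/4}]\le\E_\tau F\big(H(x^{[\jj\tau]})\big)+\E_\tau\big\|K(x^{[2+\jj\tau]})\big\|_F^2 .
\]
\end{lemma}

\begin{IEEEproof}
We use Hirschman's form of the three-lines theorem \cite{Hir}: if $f$ is entire and bounded on the strip $0\le\operatorname{Re}w\le2$, then
\[
2\log|f(1)|\le\E_\tau\log|f(\jj\tau)|+\E_\tau\log|f(2+\jj\tau)| .
\]
The matrix function $M(w)=A^{-w/4}H(x^{[w]})B^{-w/4}$ is entire and bounded on this strip. Let $r$ be the rank of $M(1)$. For $k\le r$, let the columns of $U_k$ and $V_k$ be the first $k$ left and right singular vectors of $M(1)$. Take $f(w)=\det(U_k^*M(w)V_k)$. Then $|f(w)|\le\prod_{l\le k}\sigma_l(M(w))$, with equality at $w=1$. With $\xi_l=\sigma_l(M(\jj\tau))\,\sigma_l(M(2+\jj\tau))$, we obtain
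\[
\sum_{l\le k}\log\sigma_l(M(1))^2\le\sum_{l\le k}\E_\tau\log\xi_l\qquad(k\le r).
\]
The $\xi_l$ are bounded, so these expectations are finite. Both sequences are nonincreasing, so this is a weak majorization. It is preserved by the increasing convex function $J(e^t)$ \cite[Ch.~II]{Bha}. Jensen's inequality and (\ref{eq:Jsplit}) now give
\[
J[M(1)]\le\E_\tau\sum_lJ(\xi_l)\le\E_\tau F(M(\jj\tau))+\E_\tau\|M(2+\jj\tau)\|_F^2 .
\]
Imaginary powers of $A$ and $B$ are unitary, so this is the claim.
\end{IEEEproof}

We next need a lower bound on $J$ at a Gaussian matrix. The difficulty is that its rows and columns can have very different variances, while $J$ is linear near zero and logarithmic at infinity. The next two lemmas let us treat all scales at once.

\begin{lemma}\label{lem:tilt}
Let $M=\sum_l\sigma_l(M)u_lv_l^*$ be a singular value decomposition of a matrix of rank $r$. Let $Y,Z$ be Hermitian and let $p_1\ge\cdots\ge p_r\ge0$. Then
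\[
\sum_{l\le r}p_l\log\frac{\sigma_l(e^YMe^Z)}{\sigma_l(M)}\ge\sum_{l\le r}p_l\,(u_l^*Yu_l+v_l^*Zv_l).
\]
\end{lemma}

\begin{IEEEproof}
By summation by parts, it suffices to treat $p_l=1$ for $l\le k$ and $p_l=0$ for $l>k$. Let $\theta(t)=\sum_{l\le k}\log\sigma_l(e^{tY}Me^{tZ})$. The $k$th exterior power of $e^{wY}Me^{wZ}$ is entire in $w$, and its operator norm is $e^{\theta(\operatorname{Re}w)}$. Hence $\theta$ is convex, by the three-lines theorem. With $U_k=[u_1\cdots u_k]$ and $V_k=[v_1\cdots v_k]$, we have
\[
\theta(t)\ge\log|\det(U_k^*e^{tY}Me^{tZ}V_k)|,
\]
with equality at $t=0$. The right side has derivative $\sum_{l\le k}(u_l^*Yu_l+v_l^*Zv_l)$ at $t=0$. This number is therefore at most $\theta'(0+)$, which is at most $\theta(1)-\theta(0)$.
\end{IEEEproof}

\begin{lemma}\label{lem:scalar}
Let $z(c)=1-1/c$. There are functions $p,h$ on $[0,\infty)$ and $\alpha,\beta$ on $[1,\infty)$, with $p(0)=h(0)=0$ and with $p$ and $\beta$ nondecreasing, such that for all $y\ge0$, $r>0$, and $c\ge1$,
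\begin{align}
J(yr)&\ge h(y)+2p(y)\log r,\label{eq:sa}\\
h(y)+2p(y)\log(1+c)&\ge\alpha(c)y-\beta(c)y^2,\label{eq:sb}\\
\alpha(c)z(c)-\beta(c)z(c)^2&=2\psi(c)+2\mu(c).\label{eq:sc}
\end{align}
\end{lemma}

\begin{IEEEproof}
The functions are constructed in the Appendix.
\end{IEEEproof}

By a \emph{Gaussian matrix} we mean $G=\sum_k\gamma_kG_k$, where the $G_k$ are fixed and the $\gamma_k$ are independent standard circularly symmetric complex Gaussians. Pairing the $\gamma_k$ gives
\begin{equation}\label{eq:wick}
\E(GG^*)^2=(\E GG^*)^2+\E\big[G\,(\E G^*G)\,G^*\big].
\end{equation}
For $C,D\succ0$, define
\[
\Phi_G(C,D)=2\,\E\|C^{-1/4}GD^{-1/4}\|_F^2+\Psi(C)+\Psi(D).
\]

\begin{lemma}\label{lem:gauss}
For every Gaussian matrix $G$ there are $C,D\succeq I$ such that $2\,\E J[G/\sqrt2]\ge\Phi_G(C,D)$.
\end{lemma}

\begin{IEEEproof}
\underline{Normalization.} The function $\chi(c)=(1+c)^{1/2}z(c)$ is a continuous increasing bijection from $[1,\infty)$ onto $[0,\infty)$. Put $\kappa=\chi^{-1}(\E\|G\|_F^2)$. The map
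\[
(C,D)\mapsto\Big(\chi^{-1}\big(\E\,G(I+D)^{-1/2}G^*\big),\ \chi^{-1}\big(\E\,G^*(I+C)^{-1/2}G\big)\Big)
\]
sends the compact convex set $\{I\preceq C,D\preceq\kappa I\}$ continuously into itself. By Brouwer's theorem it has a fixed point $(C,D)$. The Gaussian matrix $T=(I+C)^{-1/4}G(I+D)^{-1/4}$ then satisfies
\[
\E TT^*=z(C),\qquad \E T^*T=z(D).
\]
After unitary changes of basis on the two sides, $C=\diag(c_i)$ and $D=\diag(d_k)$. The numbers $\pi_{ik}=\E|T_{ik}|^2$ have row sums $z(c_i)$ and column sums $z(d_k)$. Below, $\sum_c$ runs over all $2n$ numbers $c_1,\dots,c_n,d_1,\dots,d_n$.

\underline{A quartic lower bound.} Let $T/\sqrt2=\sum_l\sqrt{y_l}\,u_lv_l^*$ be a singular value decomposition, with $y_1\ge\cdots\ge y_n$. For each $y_l>0$, apply (\ref{eq:sa}) with $y=y_l$ and $r=\sigma_l(G/\sqrt2)^2/y_l$. Then apply Lemma~\ref{lem:tilt} with $p_l=p(y_l)$, $Y=\frac14\log(I+C)$, and $Z=\frac14\log(I+D)$. This gives
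\[
J[G/\sqrt2]\ge\sum_l\Big(h(y_l)+p(y_l)\big[u_l^*\log(I+C)u_l+v_l^*\log(I+D)v_l\big]\Big),
\]
where terms with $y_l=0$ vanish. Write $\varphi_c(y)$ for the left side of (\ref{eq:sb}). Since $u_l$ and $v_l$ are unit vectors,
\begin{align*}
2J[G/\sqrt2]&\ge\sum_{l,i}|u_l(i)|^2\varphi_{c_i}(y_l)+\sum_{l,k}|v_l(k)|^2\varphi_{d_k}(y_l)\\
&\ge\tr\big[\tfrac12\alpha(C)TT^*-\tfrac14\beta(C)(TT^*)^2\big]
+\tr\big[\tfrac12\alpha(D)T^*T-\tfrac14\beta(D)(T^*T)^2\big].
\end{align*}

\underline{Expectations.} By (\ref{eq:wick}) for $T$ and $T^*$,
\[
\E\tr\big[\beta(C)(TT^*)^2\big]+\E\tr\big[\beta(D)(T^*T)^2\big]
=\sum_c\beta(c)z(c)^2+\sum_{i,k}\pi_{ik}\big[\beta(c_i)z(d_k)+\beta(d_k)z(c_i)\big].
\]
Both $\beta$ and $z$ are nondecreasing, so the last bracket is at most $\beta(c_i)z(c_i)+\beta(d_k)z(d_k)$. The last sum is therefore at most $\sum_c\beta(c)z(c)^2$. Using (\ref{eq:sc}), we obtain
\[
2\,\E J[G/\sqrt2]\ge\frac12\sum_c\big(\alpha(c)z(c)-\beta(c)z(c)^2\big)=\Psi(C)+\Psi(D)+\sum_c\mu(c).
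\]
Finally, by the inequality of arithmetic and geometric means,
\[
2\,\E\|C^{-1/4}GD^{-1/4}\|_F^2=2\sum_{i,k}\pi_{ik}\sqrt{(1+c_i^{-1})(1+d_k^{-1})}\le\sum_c(1+c^{-1})z(c)=\sum_c\mu(c).
\]
The last two displays prove the lemma.
\end{IEEEproof}

The matrices $C$ and $D$ are used only in the analysis. We now compare them with the computed pair $(A,B)$.

\begin{lemma}\label{lem:compare}
For a triple $(A,B,X)$, let $G=A^{-1/4}H(g)B^{-1/4}$. Then, for all $C,D\succ0$,
\[
\Phi_G(C,D)\ge W+S-(3W+1)\rho .
\]
\end{lemma}

\begin{IEEEproof}
Since $S\le W$, we may assume that $\Psi(C)+\Psi(D)\le2W$. Define Hermitian matrices $Y,Z$ by
\[
e^{-Y}=A^{1/4}C^{-1/2}A^{1/4},\qquad e^{-Z}=B^{1/4}D^{-1/2}B^{1/4}.
\]
By (\ref{eq:psi}), $2\|Y\|\le\|\log A\|+\|\log C\|\le3W+1$, and likewise for $Z$. With $K=K(g)$ we have $G=A^{1/4}KB^{1/4}$. The bound $e^{-t}\ge1-t$, applied in eigenbases of $Y$ and $Z$, gives
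\[
\E\|C^{-1/4}GD^{-1/4}\|_F^2=\E\tr(e^{-Y}Ke^{-Z}K^*)\ge S-\tr(YP)-\tr(ZQ).
\]
The function $M\mapsto\tr M^4$ is convex on Hermitian matrices. Its tangent at $A^{-1/2}$, evaluated at $C^{-1/2}$, gives
\[
\tr C^{-2}\ge\tr A^{-2}+4\tr[A^{-2}(e^{-Y}-I)]\ge\tr A^{-2}-4\tr(A^{-2}Y).
\]
Also $\log\det C=\log\det A+2\tr Y$. Hence $\Psi(C)\ge\Psi(A)+2\tr[Y\mu(A)]$, and likewise for $D$. Adding these bounds, we get
\[
\Phi_G(C,D)\ge W+S-2\tr[Y(P-\mu(A))]-2\tr[Z(Q-\mu(B))],
\]
and the claim follows from the bounds on $\|Y\|$ and $\|Z\|$.
\end{IEEEproof}

\begin{proposition}\label{prop:round}
For all $A,B\succ0$ and $X\in\mc E$, the output $s$ of Algorithm~\ref{alg:round} satisfies
\[
2\,\E F(H(s))\ge(1-3\rho)\,\ol W(A,B)-2\Delta-\rho .
\]
\end{proposition}

\begin{IEEEproof}
The entries of $x=g/\sqrt2$ are almost surely nonzero. Each entry of $x^{[2+\jj\tau]}$ has second moment $\E|g_i|^4/4=1/2$. Twice the second-moment matrix of this vector therefore lies in $\mc E$, and so $\E\|K(x^{[2+\jj\tau]})\|_F^2\le\ol S/2$. Let $G$ be as in Lemma~\ref{lem:compare}. Lemmas~\ref{lem:strip}, \ref{lem:gauss}, and \ref{lem:compare} give, in turn,
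\[
2\,\E F(H(s))\ge2\,\E J[G/\sqrt2]-\ol S\ge\Phi_G(C,D)-\ol S\ge W+S-\ol S-(3W+1)\rho .
\]
It remains to note that $W+S-\ol S=\ol W-2\Delta$ and $W\le\ol W$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Every instance of (\ref{ULP}) satisfies
\begin{equation}\label{eq:groth}
\Vopt\le\inf_{A,B\succ0}\ol W(A,B)\le2\,\Vopt .
\end{equation}
Moreover, there is a randomized algorithm that, given an instance with rational real and imaginary parts and $\varepsilon\in(0,1/2)$, runs in time polynomial in the input length and $1/\varepsilon$, and returns $s\in\Omega^N$ with
\[
\E F(H(s))\ge\Big(\frac12-\varepsilon\Big)\Vopt .
\]
\end{theorem}

\begin{IEEEproof}
Run Algorithm~\ref{alg:scale} with a tolerance $\eta<1/3$, and then Algorithm~\ref{alg:round}. By Propositions~\ref{prop:scale} and \ref{prop:round},
\begin{equation}\label{eq:final}
2\Vopt\ge2\,\E F(H(s))\ge(1-3\eta)\ol W(A,B)-3\eta .
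\end{equation}
Letting $\eta\to0$ and recalling (\ref{eq:upper}) proves (\ref{eq:groth}).

It remains to remove the additive error. Note that $\log(1+\|M\|_F^2)\le F(M)\le\|M\|_F^2$. Suppose first that $b^2\ge\varepsilon$. Independent uniform phases give $\E\|H(s)\|_F^2=\sum_i\|H_i\|_F^2\ge b^2/N$, so
\[
\Vopt\ge\log(1+\varepsilon/N)\ge\varepsilon/(2N).
\]
With $\eta=\varepsilon^2/(9N)$, (\ref{eq:upper}) and (\ref{eq:final}) yield $\E F(H(s))\ge\frac12(1-\varepsilon)\Vopt$.

The case $b=0$ is trivial. If $0<b^2<\varepsilon$, multiply all $H_i$ by a common scalar so that $b^2=\varepsilon$, and solve the new instance. In both instances, $\|H(s)\|_F^2\le\varepsilon$, so $F(H(s))$ lies between $(1-\varepsilon/2)\|H(s)\|_F^2$ and $\|H(s)\|_F^2$. The ratio on the original instance is thus at least $\frac12(1-\varepsilon)(1-\varepsilon/2)^2\ge\frac12-\varepsilon$. The bound on the running time follows from Proposition~\ref{prop:scale} and Remark~\ref{rem:bits}.
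\end{IEEEproof}

Since $F(H(s))\le\Vopt$ always holds, one sample reaches $(1/2-2\varepsilon)\Vopt$ with probability at least $\varepsilon$. Repeating the rounding and keeping the best sample therefore gives this value with high probability.

\section{HARDNESS OF APPROXIMATION}\label{sec:hard}

We show that the constant $1/2$ cannot be improved unless $\mathrm{NP}=\mathrm{RP}$. In this section, expectations over finite sets are uniform averages. We start from the following known result.

\begin{lemma}[Bri\"et, Regev, and Saket \cite{BRS}]\label{lem:BRS}
For every $\theta\in(0,1)$ there is an integer $m$ for which the following problem is NP-hard. The input is a finite set $\mc V$ and a subspace $\mc L\subseteq(\mathbb C^m)^{\mc V}$ given by linear equations with integer coefficients. The task is to distinguish between two cases.
\begin{itemize}
\item YES: $\mc L$ contains a point $a=(a_v)$ in which every $a_v$ is a standard basis vector.
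\item NO: every $a\in\mc L$ with $\E_v\|a_v\|_2^2\le1$ satisfies $\E_v\|a_v\|_4\le\theta$.
\end{itemize}
\end{lemma}

This is the reduction of \cite[Sec.~3.1, Lemmas 3.2 and 3.3]{BRS}, applied to the identity map from $\mathbb C^m$ to $\ell_4^m$. In the notation of that paper, the parameters are $\eta=1$ and $\tau=\varepsilon=\delta=\theta/5$.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, with $n$ and $N$ part of the input, it is NP-hard to approximate $\Vopt$ within the factor $1/2+\varepsilon$. This holds even for instances of the form $H(s)=U\diag(s)V$.
\end{theorem}

\begin{IEEEproof}
Fix an integer $t\ge2$ so large that
\begin{equation}\label{eq:t}
\tfrac12\log(1+2t^2)+2<(\tfrac12+\varepsilon)\log(1+t^2),
\end{equation}
and apply Lemma~\ref{lem:BRS} with $\theta=1/t$. Both $t$ and $m$ are constants.

\underline{General matrices.} Let $\Gamma_1,\dots,\Gamma_m$ be pairwise anticommuting Hermitian unitary matrices of size $d=2^m$. Tensor products of Pauli matrices give such a family with entries in $\{0,\pm1\}$. For $y\in\mathbb C^m$, the matrix $M=\Gamma(y)=\sum_ly_l\Gamma_l$ satisfies
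\[
MM^*+M^*M=2\|y\|_2^2I,\qquad M^2=\Big(\sum_ly_l^2\Big)I .
\]
Taking the determinant of $(I+t^2MM^*)(I+t^2M^*M)$, we find
\begin{equation}\label{eq:cliff}
F(t\Gamma(y))=\frac d2\log\Big(1+2t^2\|y\|_2^2+t^4\Big|\sum_ly_l^2\Big|^2\Big).
\end{equation}

Introduce a variable $s(v,\xi)$ for each $v\in\mc V$ and $\xi\in\{\pm1\}^m$, so that $N=2^m|\mc V|$. Put $\hat s_v=\E_\xi[s(v,\xi)\xi]\in\mathbb C^m$, and let $a$ be the orthogonal projection of $(\hat s_v)_v$ onto $\mc L$. Define
\[
H(s)=t\bigoplus_{v\in\mc V}\ \bigoplus_{\omega\in\{1,\jj\}^m}\Gamma(\omega\odot a_v),
\]
where $\odot$ is the entrywise product. This matrix has size $n=Nd$. It is linear in $s$, and its coefficients are rational and computable in polynomial time. If all entries of $s$ have modulus at most one, Bessel's inequality gives $\E_v\|a_v\|_2^2\le1$. In particular, every coefficient matrix satisfies $\|H_i\|_F\le t\sqrt n$.

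In the YES case, let $(e_{l(v)})_v\in\mc L$ and take $s(v,\xi)=\xi_{l(v)}$. Then $a_v=e_{l(v)}$, and (\ref{eq:cliff}) gives $F(H(s))=n\log(1+t^2)$.

In the NO case, let $s$ be any vector with entries of modulus at most one. We have $\E_\omega|\sum_l\omega_l^2a_v(l)^2|^2=\|a_v\|_4^4$. We use Jensen's inequality, the bound $\log(1+x+y)\le\log(1+x)+\log(1+y)$, and the bound $\frac12\log(1+x^4)\le x$ for $x\ge0$. They give
\begin{equation}\label{eq:no}
\frac{F(H(s))}n\le\frac12\log(1+2t^2)+t\,\E_v\|a_v\|_4\le\frac12\log(1+2t^2)+1 .
\end{equation}

\underline{Rank-one matrices.} Let $k=2N^2t^2$. Let $\Xi\subseteq\{\pm1\}^{nk}$ be a multiset of polynomial size under which the coordinates are uniform and four-wise independent; it can be constructed in polynomial time \cite{ABI}. Introduce variables $s'(i,u)$ for $i\le N$ and $u\in\Xi$, and put
\[
H'(s')=\sum_{i=1}^N(H_i\otimes I_k)\,\E_u\big[s'(i,u)\,uu^*\big].
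\]
Each variable multiplies a matrix of rank at most one, so $H'(s')$ has the form $U\diag(s')V$.

For unimodular $s'$, let $s_i=\E_us'(i,u)$, so that $|s_i|\le1$. Then $\E_u[s'(i,u)uu^*]=s_iI+O_i$, where $O_i$ has zero diagonal. The functions $u\mapsto u_pu_q$ with $p<q$ are orthonormal, so $\|O_i\|_F^2\le2$ by Bessel's inequality. Consequently,
\[
\|H'(s')-H(s)\otimes I_k\|_F\le Nt\sqrt{2n}=\sqrt{nk}.
\]
The function $\sigma\mapsto\log(1+\sigma^2)$ is $1$-Lipschitz, and the vector of singular values is $1$-Lipschitz from the Frobenius norm to the Euclidean norm \cite{Bha}. By the Cauchy--Schwarz inequality,
\[
F(H'(s'))\le kF(H(s))+nk .
\]
In the NO case, (\ref{eq:no}) therefore bounds the optimum for $H'$ by $nk(\frac12\log(1+2t^2)+2)$. In the YES case, take $s'(i,u)=s_i$ with $s$ as chosen above. Then every $O_i$ vanishes, and the value is $nk\log(1+t^2)$. Inequality (\ref{eq:t}) completes the proof.
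\end{IEEEproof}

\section{APPLICATION EXAMPLES}\label{sec:app}

Consider the pulse-coded radar of \cite{SS,RCM}, but with $L$ targets in the range cell. The received vector is $\sum_{l\le L}\theta_l\,(s\odot p_l)+w$, where the $p_l$ are known temporal steering vectors. Suppose that the amplitudes $\theta$ and the disturbance $w$ are independent circularly symmetric Gaussian vectors with covariances $\Sigma$ and $M\succ0$. The mutual information between $\theta$ and the received vector is $F(H(s))$, where
\[
H(s)=M^{-1/2}\diag(s)\,[p_1\cdots p_L]\,\Sigma^{1/2}.
\]
For $L=1$, this is $\log(1+\mathrm{SNR})$. For every $L$, Theorem~\ref{thm:main} yields a code that collects, in expectation, a fraction $1/2-\varepsilon$ of the largest possible information. No trace or dominance condition is needed.

Next consider a multi-antenna link assisted by a reflecting surface \cite{ZZ}. With known channels, unit noise, and a fixed input covariance $\Sigma$, the rate is $F\big((H_0+U\diag(s)V)\Sigma^{1/2}\big)$. Theorems~\ref{thm:main} and \ref{thm:hard} both apply. For arbitrary numbers of antennas, the approximation threshold of this problem is thus $1/2$ unless $\mathrm{NP}=\mathrm{RP}$. Since $F$ is additive over direct sums, Theorem~\ref{thm:main} also covers the total rate over subcarriers that share one configuration of the surface.

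A lossless surface with interconnected elements is described by a block-diagonal unitary matrix. If no reciprocity (symmetry) constraint is imposed, the same guarantee holds.

\begin{proposition}
Let $\mc A$ be the algebra of block-diagonal complex matrices with prescribed block sizes, and let $H:\mc A\to\mathbb C^{n\times n}$ be linear with rational coefficients. The maximum of $F(H(x))$ over unitary $x\in\mc A$ admits a randomized polynomial-time approximation with expected ratio $1/2-\varepsilon$.
\end{proposition}

\begin{IEEEproof}
Identify $\mc A$ with $\mathbb C^N$ through the matrix entries. Replace $\mc E$ by the set of second-moment matrices of random elements $x\in\mc A$ with $\E xx^*\preceq I$ and $\E x^*x\preceq I$, where the products are taken in $\mc A$. This compact convex set is defined by linear matrix inequalities, and Sections~\ref{sec:relax} and \ref{sec:greedy} apply unchanged. Moving $X$ by a negligible amount toward a positive definite point of $\mc E$ makes $g$ almost surely invertible.

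For a polar decomposition $x=U|x|$, put $x^{[w]}=U|x|^w$. This matrix is unitary when $\operatorname{Re}w=0$, and Lemma~\ref{lem:strip} holds with the same proof. For $y=(g/\sqrt2)^{[2+\jj\tau]}$ we have $yy^*=(gg^*)^2/4$ and $y^*y=(g^*g)^2/4$. By (\ref{eq:wick}), both have expectation at most $I/2$, so Proposition~\ref{prop:round} holds. Finally, a Haar-distributed unitary gives $\E\|H(x)\|_F^2\ge b^2/N^2$. The proof of Theorem~\ref{thm:main} therefore applies with $\eta=\varepsilon^2/(9N^2)$.
\end{IEEEproof}

\section{COMPARISON WITH OTHER APPROACHES}\label{sec:comp}

The following examples show that three natural approaches to (\ref{ULP}) give no constant factor.

\emph{The quadratic surrogate.} Let $N=2$, $s_\pm=(s_1\pm s_2)/2$, and $H(s)=(\sqrt{2m}\,s_+)\oplus(s_-I_m)$. Since $|s_+|^2+|s_-|^2=1$, the quadratic $\|H(s)\|_F^2$ is maximized at $s_1=s_2$, where $F=\log(1+2m)$. The choice $s_1=-s_2$ gives $F=m\log2$. Thus even an exact solution of the unscaled UQP can have ratio $O((\log m)/m)$.

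\emph{Local optimality.} Let $H(s)=\diag(2s_++\jj\kappa s_-,\,2s_+-\jj\kappa s_-)$ with $\kappa>0$. Up to a common phase, $s=(e^{\jj\theta},e^{-\jj\theta})$, and the diagonal entries are $2\cos\theta\mp\kappa\sin\theta$. The function $\log(1+x^2)$ has positive first derivative and negative second derivative at $x=2$. Hence $\theta=0$ is a strict local maximum for every $\kappa$. Its value is $2\log5$, whereas $\theta=\pi/2$ gives $2\log(1+\kappa^2)$.

\emph{The direct relaxation.} One can maximize the concave function $\log\det(I+\E H(g)H(g)^*)$ over $X\in\mc E$. For the single column $H(s)=s$, the point $X=I$ has value $N\log2$, whereas $\Vopt=\log(1+N)$. By contrast, the scaled relaxation is always within a factor of two, by (\ref{eq:groth}).

\section{CONCLUDING REMARKS}\label{sec:conc}

We determined the approximation threshold of unimodular log-determinant programs, assuming $\mathrm{NP}\ne\mathrm{RP}$. Greedy scaling reduces the problem to the SDR of one suitably weighted UQP. Twisted phase matching then recovers, in expectation, a fraction $1/2-\varepsilon$ of the optimal mutual information. Any constant above $1/2$ is NP-hard for matrices of unrestricted size, already in the reflecting-surface model. The results concern continuous phases and a fixed input covariance; discrete phases and joint optimization of the covariance are not covered. The iteration bound for the scaling step is a large polynomial that we have not tried to optimize, and we have not tested the method numerically.

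\appendix[Proof of Lemma~\ref{lem:scalar}]

For $0\le y<1$, put
\[
p(y)=2y-y^2,\qquad h(y)=p(y)\big(1-2\log(2-y)\big)-2(1-y)^2\log(1-y).
\]
For $y\ge1$, put $p(y)=1$ and $h(y)=1+2\log y$. Both functions are continuous and vanish at zero, and $p$ is nondecreasing. With $z=z(c)$, put
\[
\alpha(c)=\frac{4\log c}{z}=4\sum_{m\ge0}\frac{z^m}{m+1},\qquad
\beta(c)=\frac{2\log c-\mu(c)}{z^2}=1+2\sum_{m\ge0}\frac{z^m}{m+2},
\]
where the series define the values at $c=1$. Then $\beta$ is nondecreasing. Also $\alpha z-\beta z^2=2\log c+\mu(c)$, which is (\ref{eq:sc}).

\underline{Proof of (\ref{eq:sa}).} The case $y=0$ is trivial. For $0<y<1$, let $a=1/(1-y)$. Then $\mu(a)=p(y)$ and $a-a^{-1}=y(1+a)$. By (\ref{eq:Jprime}) and the convexity of $J(e^t)$,
\[
J(yr)\ge2\log a+p(y)+2p(y)\log\frac r{1+a}=h(y)+2p(y)\log r,
\]
with equality when $r=1+a$. For $y\ge1$, we need $J(u)\ge1+2\log u$ for $u>0$. Writing $u=a\mu(a)$ with $a>1$, we have $J(u)-2\log u=\mu(a)-2\log\mu(a)\ge1$.

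\underline{Proof of (\ref{eq:sb}).} By continuity we may take $c>1$, so that $0<z<1$. Let
\[
\varphi(y)=h(y)+2p(y)\log(1+c),\qquad q(y)=\alpha y-\beta y^2 .
\]
We have just shown that $\varphi(y)\le J(y(1+c))$, with equality at $y=z$. The two sides therefore have the same derivative there, and (\ref{eq:Jprime}) gives
\[
\varphi(z)=2\log c+\mu(c)=q(z),\qquad z\varphi'(z)=2\mu(c)=zq'(z).
\]
Thus the line $q(y)/y$ is tangent to $\varphi(y)/y$ at $y=z$. On $(0,1)$, the function $\varphi(y)/y$ differs by an affine function from
\[
-2(2-y)\log(2-y)+\sum_{k\ge3}\frac{4y^{k-1}}{k(k-1)(k-2)} .
\]
Its second derivative is therefore
\[
\sum_{m\ge0}\Big(\frac4{m+3}-2^{-m}\Big)y^m\ge0 .
\]
So $\varphi(y)/y$ is convex, and $\varphi\ge q$ on $[0,1]$. For $y\ge1$, the bound $1/y\ge2-y$ gives
\[
(\varphi-q)'(y)=\frac2y-\alpha+2\beta y\ge(2+2\beta-\alpha)+2(\beta-1)(y-1).
\]
The right side is nonnegative, because $\beta\ge1$ and
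\[
\alpha-2\beta=-2+4\sum_{m\ge0}\frac{z^m}{(m+1)(m+2)}\le2 .
\]
Hence $\varphi\ge q$ on $[1,\infty)$ as well. \hfill$\blacksquare$

\end{document}
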